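# The Stationary Gaussian RI-CLPM With Compactly Supported Person-Specific Dynamics: Five Waves Are Necessary and Sufficient for Two Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The random intercept cross-lagged panel model (RI-CLPM) is read as a model of within-person dynamics, yet it gives everyone the same transition matrix. We let each person follow a stationary Gaussian first-order process with their own intercept, transition matrix, and innovation covariance. The joint distribution of these parameters is unrestricted, except that the dynamic parameters lie in an unknown compact set.

For two variables, five waves identify this distribution and four do not. With four waves, two populations can generate exactly the same distribution of data while their average within-person standardized cross-lagged slopes have opposite signs. For $p$ variables, the smallest sufficient number of waves exceeds $2p+2-2\sqrt p$ and is at most $2p+2$. It is therefore asymptotic to $2p$, whereas counting parameters suggests $3p/2$. With $2p+3$ waves, neither compact support nor a stationary first wave is needed.

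## 1. Introduction

Researchers fit the RI-CLPM to learn how a person's deviation on one variable predicts that person's later deviation on another (Hamaker et al., 2015). Cao (2026) characterized its global identification and proved that three waves suffice under stationarity. That result assumes that all persons share the same dynamics, an assumption that psychologists have long questioned (Molenaar, 2004). Models with person-specific slopes are usually fitted to intensive time series, with a parametric distribution for the random effects (Asparouhov et al., 2018; Schuurman et al., 2016). We ask how many waves are needed when that distribution is left unspecified.

The closest results concern one outcome or finitely many types. Pesaran and Yang (2024) recover the $s$th moment of a scalar autoregressive slope from $s+3$ waves, without normality, when the slope is independent of the innovation variance. Song et al. (2026) identify a univariate Gaussian model from three waves, assuming finitely many slope–variance types. Tang and Yu (2026) treat a scalar outcome with strictly exogenous covariates. Chen and Poor (2022) and Bakshi et al. (2023) learn finite mixtures of multivariate systems. Continuous Gaussian mixtures are more delicate, as Nguyen and Nguyen's (2026) counterexample to a claim of Bruni and Koch (1985) shows.

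We study stationary Gaussian person-level processes whose dynamic parameters have compact support. First, we prove a rank criterion for continuous Gaussian mixtures. Combined with the block-tridiagonal precision matrix used by Cao (2026), it shows that five waves suffice for two variables and $2p+2$ waves for $p$ variables (Theorem 1). Second, we prove a lower bound that is exact for two variables and has the correct leading term as $p$ grows (Theorem 2). Third, we show that four waves need not determine the sign of the average standardized cross-lagged slope, or which of the two reciprocal averages is larger (Theorem 3). We then give a consistent estimator and describe what the conventional RI-CLPM recovers in a heterogeneous population.

## 2. The RI-CLPM With Person-Specific Dynamics

### 2.1 Observations and Latent Components

Person $i$ is measured on $p\ge2$ variables at waves $t=1,\dots,T$, with $T\ge2$. The model is

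$$y_{it}=\mu_t+\eta_i+w_{it},\qquad w_{it}=F_iw_{i,t-1}+\varepsilon_{it}\quad(t\ge2).\tag{1}$$

The dynamic parameter $\theta_i=(F_i,\Psi_i)$ belongs to the open set $\Theta=\{(F,\Psi):\rho(F)<1,\ \Psi\succ0\}$, where $\rho$ is the spectral radius. The pairs $(\eta_i,\theta_i)$ are independent draws from a distribution $G$, and different persons are independent. Given $(\eta_i,\theta_i)$, the initial state and the innovations are independent, with

$$w_{i1}\sim\mathcal N(0,\Gamma_i),\qquad\varepsilon_{it}\sim\mathcal N(0,\Psi_i),\qquad\Gamma_i=F_i\Gamma_iF_i^\top+\Psi_i.\tag{2}$$

Each person has $d=pT$ measurements and $m=3p(p+1)/2$ parameters. We now drop the index $i$. The within-person standardized slope from variable $k$ to variable $j$ is

$$\beta_{jk}=F_{jk}\sqrt{\Gamma_{kk}/\Gamma_{jj}}.$$

Schuurman et al. (2016) recommend this standardization for comparing cross-lagged associations.

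Let $\mathcal G$ be the class of distributions on $\mathbb R^p\times\Theta$ whose $\theta$-marginal has compact support in $\Theta$. The support need not be known. The intercept may be unbounded and may depend arbitrarily on the dynamics.

Normalize $\mu_1=0$. The distribution of $y_t-y_1$ is symmetric about $\mu_t$, so the wave means are identified, and we subtract them. Write $P_G$ for the resulting distribution of the stacked trajectory $y\in\mathbb R^d$. We say that $T$ waves *identify the population* if $G\mapsto P_G$ is injective on $\mathcal G$. Adding waves preserves this property. Let $T^*(p)$ be the smallest such $T$.

### 2.2 Stacked Precision and Block Structure

The covariance $K$ of one person's trajectory has blocks $K_{ts}=\Gamma^{(t-s)}$, where $\Gamma^{(h)}=F^h\Gamma$ and $\Gamma^{(-h)}=(\Gamma^{(h)})^\top$ for $h\ge0$. The precision $Q=K^{-1}$ is block tridiagonal (Cao, 2026). Its interior diagonal blocks and its subdiagonal blocks are, respectively,

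$$A=\Psi^{-1}+F^\top\Psi^{-1}F,\qquad B=-\Psi^{-1}F.$$

Any pair $(A,B)$ with $A$ symmetric defines an operator on two-sided sequences,

$$(My)_t=Ay_t+By_{t-1}+B^\top y_{t+1}.$$

It multiplies $y(z)=\sum_ty_tz^t$ by $M(z)=A+Bz+B^\top z^{-1}$. Finite sequences are extended by zero. For the pair obtained from $\theta$, and for $|z|=1$,

$$M(z)=(I-F^\top z^{-1})\Psi^{-1}(I-Fz),\qquad M(z)^{-1}=\sum_h\Gamma^{(h)}z^h.\tag{3}$$

Let $\mathcal C$ be the open convex set of pairs with $M(z)\succ0$ on the unit circle. The following standard form of spectral factorization lets us use $(A,B)$ as coordinates.

**Lemma 1.** *The map $\theta\mapsto(A,B)$ is a real-analytic diffeomorphism from $\Theta$ onto $\mathcal C$.*

*Proof.* For $(A,B)\in\mathcal C$, let $\Gamma^{(h)}$ be the Fourier coefficients of $M^{-1}$. Set $F=\Gamma^{(1)}(\Gamma^{(0)})^{-1}$ and $\Psi=\Gamma^{(0)}-F\Gamma^{(0)}F^\top$. Positivity of $M^{-1}$ gives $\Psi\succ0$, which forces $\rho(F)<1$. By (3), this analytic map from $\mathcal C$ to $\Theta$ is a left inverse. The dimensions agree, so the image of $\Theta$ is open. The reverse composition is the identity on that image, and hence on the connected set $\mathcal C$ by analyticity. ∎

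The interior waves enter the likelihood through the $m$ statistics $W=(W_0,W_1,W_2)$, where

$$W_0=\sum_{t=2}^{T-1}y_t,\qquad W_1=\sum_{t=2}^{T-1}y_ty_t^\top,\qquad W_2=\sum_{t=2}^Ty_ty_{t-1}^\top.$$

Expanding the transition densities gives the person-level density

$$f(y\mid\eta,\theta)=n_\Gamma(y_1-\eta)\,\zeta(y_1,y_T;\eta,\theta)\exp\{\eta^\top M(1)W_0-\tfrac12\operatorname{tr}(AW_1)-\operatorname{tr}(B^\top W_2)\}.\tag{4}$$

Here $n_\Gamma$ is the $\mathcal N(0,\Gamma)$ density. The positive factor $\zeta$ comes from the transitions alone, and $\log\zeta$ is quadratic in $(y_1,y_T)$.

## 3. Identification

### 3.1 Removing the Random Intercept

Put $J=\mathbf 1_T\otimes I_p$. The matrices $QJ$ and $\Lambda=J^\top QJ$ contain the block row sums and the grand block sum that appear in Cao's rank condition. Define

$$R=Q-QJ\Lambda^{-1}J^\top Q=D(D^\top KD)^{-1}D^\top\succeq0,\tag{5}$$

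where the columns of $D$ form a basis of $\ker J^\top$. For $s\in\mathbb R^p$, completing the square gives

$$\int_{\mathbb R^p}e^{\mathrm is^\top c}f(y+Jc\mid\eta,\theta)\,dc=\kappa_s(\theta)\,e^{\mathrm is^\top\eta}\exp\{\mathrm ib_s(\theta)^\top y-\tfrac12y^\top R(\theta)y\}.$$

Here $b_s=-QJ\Lambda^{-1}s$, and $\kappa_s$ is positive and continuous. The last factor is the characteristic function of $\mathcal N(b_s,R)$ at $y$.

Suppose that $G,G'\in\mathcal G$ satisfy $P_G=P_{G'}$. Their trajectory densities are continuous and thus agree everywhere. Therefore

$$\int\mathcal N(b_s(\theta),R(\theta))\,\nu_s(d\theta)=0,\qquad\nu_s(d\theta)=\kappa_s(\theta)\int_\eta e^{\mathrm is^\top\eta}(G-G')(d\eta,d\theta).\tag{6}$$

If this forces $\nu_s=0$ for every $s$, uniqueness of Fourier transforms gives $G=G'$. We therefore need a uniqueness criterion for Gaussian mixtures with complex mixing measures.

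### 3.2 Estimators With Exponentially Small Bias

The next lemma concerns the bias-reduction equation studied by Koltchinskii and Zhilova (2021). Its proof uses optimal truncation of a formal series, as in the analytic symbol calculus of Boutet de Monvel and Krée (1967) and Sjöstrand (1982).

Let $|\cdot|$ be the maximum norm. For compact $X\subset\mathbb R^d$, let $X_r$ be its open $r$-neighborhood in $\mathbb C^d$, and let $\|\cdot\|_r$ be the supremum norm there.

**Lemma 2.** *Let $R$ be a symmetric matrix function whose entries are holomorphic and bounded by $C_0$ on $X_r$. Suppose $R(x)$ is real and positive semidefinite for $x\in X$, and let $Z_x\sim\mathcal N(0,R(x))$. There is $c>0$, depending only on $d$, $r$, and $C_0$, with the following property. For every $0<h<c$ and every bounded holomorphic $\phi$ on $X_r$, some bounded measurable $g:\mathbb R^d\to\mathbb C$ satisfies*

$$\sup_{x\in X}\bigl|\mathbb E\,g(x+\sqrt h\,Z_x)-\phi(x)\bigr|\le3e^{-c/h}\|\phi\|_r.$$

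*Proof.* Assume $\|\phi\|_r\le1$. Constants $C$ depend only on $d$, $r$, and $C_0$, and we read $0^0$ as $1$. For $\mathbf j\in\{1,\dots,d\}^{2k}$, write $R_{\mathbf j}=R_{j_1j_2}\cdots R_{j_{2k-1}j_{2k}}$ and $\partial_{\mathbf j}=\partial_{j_1}\cdots\partial_{j_{2k}}$. Define

$$\mathcal T_kg=\frac1{2^kk!}\sum_{\mathbf j}R_{\mathbf j}\,\partial_{\mathbf j}g,\qquad\mathcal S_kg=\frac{(-1)^k}{2^kk!}\sum_{\mathbf j}\partial_{\mathbf j}(R_{\mathbf j}g),\qquad\mathcal A_k=\sum_{i+l=k}\mathcal T_i\mathcal S_l.$$

By the Gaussian moment formula, $\sum_kh^k\mathcal T_kg(x)$ is the formal expansion of $\mathbb E\,g(x+\sqrt h\,Z_x)$. By the binomial theorem,

$$\mathcal A_kg(x)=\frac1{2^kk!}\sum_{\mathbf j}\partial_{\mathbf j}\bigl[(R(x)-R(\cdot))_{\mathbf j}\,g(\cdot)\bigr](x).$$

On a polydisc of radius $\delta$ about $x$ that lies in $X_{r/2}$, the product $(R(x)-R(\cdot))_{\mathbf j}$ is bounded by $(C\delta)^k$. Cauchy's estimate and the inequality $(2k)!/(2^kk!)\le k^k$ give, for $\varrho+\delta\le r/2$,

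$$\|\mathcal A_kg\|_\varrho\le(Ck/\delta)^k\|g\|_{\varrho+\delta},\qquad\|\mathcal S_kg\|_\varrho\le(Ck/\delta^2)^k\|g\|_{\varrho+\delta}.\tag{7}$$

Since $\mathcal A_0$ is the identity, $\sum_kh^k\mathcal A_k$ has a formal inverse. Applying it to $\phi$ gives the coefficients $\phi_0=\phi$ and

$$\phi_k=\sum_{j\ge1}\ \sum_{\substack{k_1+\dots+k_j=k\\k_1,\dots,k_j\ge1}}(-1)^j\mathcal A_{k_1}\cdots\mathcal A_{k_j}\phi.$$

There are $2^{k-1}$ terms. In each, apply (7) to the $i$th factor with $\delta=rk_i/(8k)$. The total loss of radius is $r/8$, so $\|\phi_k\|_{3r/8}\le(Ck)^k$. The functions $g_k=\sum_{l\le k}\mathcal S_l\phi_{k-l}$ therefore satisfy

$$\|g_k\|_{r/4}\le(Ck)^k,\qquad g_0=\phi,\qquad\sum_{i+l=k}\mathcal T_ig_l=0\quad(k\ge1).\tag{8}$$

Restrict $g_l$ to $X_{r/4}\cap\mathbb R^d$ and extend it by zero. At $x\in X$, its Taylor term of degree $i$ in an increment $v$ is bounded by $\|g_l\|_{r/4}(4|v|/r)^i$. Considering $|v|\le r/8$ and $|v|>r/8$ separately shows that the remainder after degree $2j-1$ is at most $3\|g_l\|_{r/4}(8|v|/r)^{2j}$ for every $v\in\mathbb R^d$. Also, $\mathbb E|Z_x|^{2j}\le(Cj)^j$.

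For $h<\epsilon$, put $n=\lfloor\epsilon/h\rfloor$ and $g=\sum_{l=0}^nh^lg_l$. Expand $g_l$ with $j=n+1-l$. By (8), the expectations of the Taylor polynomials sum to $\phi(x)$. The remainders contribute at most

$$3\sum_{l=0}^n(Chl)^l\{Ch(n+1-l)\}^{n+1-l}\le3(n+1)(2C\epsilon)^{n+1}.$$

For $\epsilon=1/(8C)$, this is at most $3\cdot2^{-(n+1)}$. Take $c=\epsilon\log2$. ∎

### 3.3 A Rank Criterion for Gaussian Mixtures

Say that a smooth map *embeds* a set $S$ if it is injective on $S$ and its Jacobian has full column rank at every point of $S$.

**Proposition 1.** *Let $b(\theta)\in\mathbb R^d$ and $R(\theta)\succeq0$ be real analytic on an open parameter set, and let $S$ be a compact subset. Suppose that $\theta\mapsto R(\theta)a$ embeds $S$ for some $a\in\mathbb R^d$. If a finite complex measure $\nu$ on $S$ satisfies $\int\mathcal N(b(\theta),R(\theta))\,\nu(d\theta)=0$, then $\nu=0$.*

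For $d=1$, this is covered by the results of Nguyen and Nguyen (2026). Our proof examines an extreme part of the support, in the spirit of the support theorems of Boman and Quinto (1987). Its last step uses Phragmén's classical approximation of a step function.

*Proof.* Suppose $\nu\ne0$, and replace $S$ by its support. Let $X$ be the image of $S$ under $x=R(\theta)a$. This map sends a neighborhood of $S$ diffeomorphically onto an analytic submanifold. Projecting onto that submanifold gives an analytic left inverse on a neighborhood of $X$ in $\mathbb R^d$. We may thus regard $\nu$ as a measure on $X$, and $b$ and $R$ as bounded holomorphic functions on some $X_{4r}$, with $R(x)a=x$ on $X$. Put $q(x)=a^\top x$ and $q^*=\max_Xq$.

For $V\sim\mathcal N(b(x),R(x))$, $\lambda>0$, and bounded $g$, exponential tilting gives

$$\mathbb E\bigl[e^{\lambda a^\top V}g(V/\lambda)\bigr]=e^{\lambda a^\top b(x)+\lambda^2q(x)/2}\;\mathbb E\,g\bigl(x+b(x)/\lambda+Z_x/\lambda\bigr).\tag{9}$$

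By hypothesis, the $\nu$-integral of (9) is zero.

For large $\lambda$ and $z\in X_{2r}$, the contraction principle gives a unique solution $x=\iota_\lambda(z)$ of $x+b(x)/\lambda=z$ within distance $r$ of $z$. It is holomorphic in $z$. Fix a polynomial $P$. Apply Lemma 2 to the set $\{x+b(x)/\lambda:x\in X\}$, with radius $r$, covariance function $R\circ\iota_\lambda$, $h=\lambda^{-2}$, and

$$\phi=(Pe^{-\lambda a^\top b})\circ\iota_\lambda.$$

The norm of $\phi$ is at most $C_Pe^{C\lambda}$, and the constant $c$ in the lemma depends on neither $\lambda$ nor $P$. Inserting the resulting $g$ into (9) yields

$$\Bigl|\int e^{\lambda^2q/2}P\,d\nu\Bigr|\le C_P\exp\{\lambda^2q^*/2-c\lambda^2+2C\lambda\}.$$

Hence $|\int e^{tq}P\,d\nu|\le C_Pe^{t(q^*-c)}$ for all large $t$.

Choose $q_0\in(q^*-c,q^*)$ with $|\nu|\{q=q_0\}=0$. Expanding the outer exponential gives

$$\Bigl|\int\bigl\{1-\exp(-e^{t(q-q_0)})\bigr\}P\,d\nu\Bigr|\le C_P\sum_{k\ge1}\frac{e^{kt(q^*-c-q_0)}}{k!}\longrightarrow0\qquad(t\to\infty).$$

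By dominated convergence, $\int_{\{q>q_0\}}P\,d\nu=0$. This holds for every polynomial, so $\nu$ vanishes on $\{q>q_0\}$. That contradicts the definition of $q^*$. ∎

### 3.4 A Sufficient Number of Waves

We now choose the vector $a=(a_1,\dots,a_T)$. If $a_1=a_T=0$, the corner blocks of $Q$ play no role, so $Qa=Ma$ and $J^\top Qa=M(1)\sum_ta_t$. By (5),

$$a_1=a_T=0\ \text{ and }\ \sum_ta_t=0\quad\Longrightarrow\quad Ra=Ma.\tag{10}$$

For such a vector, $Ra$ is linear in $(A,B)$. Let $e_1,\dots,e_p$ be the coordinate vectors.

**Lemma 3.** *Let $v(z)=\sum_{j=1}^pz^{2j}e_j$. If a pair $(A,B)$ satisfies $(Mv)_t=0$ for $2\le t\le2p+1$, then $A=B=0$.*

*Proof.* The even waves give $Ae_j=0$. The odd waves give $Be_p=0$ and $B_{ij}=-B_{j+1,i}$ for $j<p$. Applying the latter relation twice gives $B_{ij}=B_{i+1,j+1}$ for $i,j<p$. Each entry on or above the diagonal thus equals an entry of the last column and vanishes. For $i>j$, we then have $B_{ij}=-B_{j,i-1}=0$. ∎

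For $p=2$ and $T=5$, the linear construction leaves one direction unresolved. A second vector resolves it.

**Lemma 4.** *Let $p=2$ and $T=5$. Put $v(z)=z^2e_1+z^3e_2$, $a^0(z)=(1-z)v(z)$, and $u(z)=(1+z)v(z)$. Then $u^\top Ra^0=0$ for every $\theta$, and the map*

$$H_0(\theta)=(Ra^0,\ u^\top Ru)$$

*embeds $\Theta$.*

*Proof.* By (10), $Ra^0=Ma^0$. Thus $u^\top Ra^0$ is the constant term of $(z^{-1}-z)\,v(1/z)^\top M(z)v(z)$. This expression changes sign under $z\mapsto1/z$, so its constant term is zero.

The kernel of $(A,B)\mapsto Ma^0$ is given by $M(z)v(z)=0$, that is,

$$B^\top e_1=0,\qquad Ae_1+B^\top e_2=0,\qquad Be_1+Ae_2=0,\qquad Be_2=0.$$

It is the line spanned by $(A_0,B_0)=(I_2,-e_2e_1^\top)$. Because $\mathcal C$ is convex, it suffices to show that $u^\top Ru$ has a strictly positive derivative in this direction everywhere.

Put $\xi=Ru$ and $\hat y=M^{-1}\xi$, so that $\hat y_t=\sum_{s=1}^5\Gamma^{(t-s)}\xi_s$ for all integers $t$. By (5), $dR=-R(dK)R$. By (3), $K$ is a finite section of $M^{-1}$. Hence $d(u^\top Ru)=\langle\hat y,(dM)\hat y\rangle$, and the derivative in the direction $(A_0,B_0)$ equals

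$$\sum_{t\in\mathbb Z}\bigl(e_2^\top\hat y_t-e_1^\top\hat y_{t-1}\bigr)^2.\tag{11}$$

Suppose that every term vanishes. On the five observed waves, $\hat y=KRu=u-Jc$, where

$$c=\Lambda^{-1}J^\top Qu=2\Lambda^{-1}M(1)\mathbf 1_2\ne0.$$

The term $t=2$ gives $c_1=c_2$. Thus $\hat y_1=\hat y_5=-c$ is a nonzero multiple of $\mathbf 1_2$. Outside the observed waves,

$$\hat y_{5+k}=F^k\hat y_5,\qquad\hat y_{1-k}=\tilde F^k\hat y_1,\qquad\tilde F=\Gamma F^\top\Gamma^{-1}.$$

The terms $t=6,7$ show that $e_2^\top F-e_1^\top$ annihilates both $\mathbf 1_2$ and $F\mathbf 1_2$. These vectors are independent. Otherwise the first relation would give $F\mathbf 1_2=\mathbf 1_2$, contrary to $\rho(F)<1$. Hence $e_2^\top F=e_1^\top$. In the same way, the terms $t=1,0$ give $e_1^\top\tilde F=e_2^\top$. Together these imply

$$\Gamma_{22}=e_1^\top\tilde F\Gamma e_2=e_1^\top\Gamma F^\top e_2=\Gamma_{11}.$$

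But (2) and $e_2^\top F=e_1^\top$ give $\Gamma_{22}=\Gamma_{11}+\Psi_{22}>\Gamma_{11}$. This contradiction shows that (11) is positive. ∎

**Theorem 1 (Identification of the Population).** *In model (1)–(2), the map $G\mapsto P_G$ is injective on $\mathcal G$ if $T\ge2p+2$. For $p=2$, it is injective if $T\ge5$.*

*Proof.* Suppose $P_G=P_{G'}$, and let $S$ be the union of the two $\theta$-supports. By (6) and Proposition 1, it suffices to find $a$ such that $\theta\mapsto R(\theta)a$ embeds $S$.

For $T=2p+2$, take $a(z)=(1-z)\sum_jz^{2j}e_j$. By (10) and Lemma 3, $Ra$ is an injective linear function of $(A,B)$. Lemma 1 completes this case.

For $p=2$ and $T=5$, take $a=a^0+\epsilon u$. Since $u^\top Ra^0=0$,

$$H_\epsilon:=(Ra,\ \epsilon^{-1}u^\top Ra)=(Ra^0+\epsilon Ru,\ u^\top Ru).$$

As $\epsilon\to0$, this map converges to $H_0$ in $C^1$ on a neighborhood of $S$. Embedding a compact set is preserved under small $C^1$ perturbations, so $H_\epsilon$ embeds $S$ for small $\epsilon>0$. Because $H_\epsilon$ is a linear function of $Ra$, the map $\theta\mapsto Ra$ embeds $S$ as well. ∎

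### 3.5 Free Initial Covariances and Unbounded Dynamics

With slightly more waves, a direct argument dispenses with two assumptions.

**Proposition 2.** *Drop the stationarity equation in (2). Let $(\eta,\theta,\Gamma)$ have any distribution with $\theta\in\Theta$ and $\Gamma\succ0$, and let the Gaussian assumptions hold given these parameters. Then $T\ge2p+3$ waves identify the distribution of $(\eta,F,\Psi)$.*

*Proof.* Take $T=2p+3$. The wave means are identified as before, and (4) still holds. A left null vector of the Jacobian of $W$ in the interior waves corresponds to a triple $(b,A,B)$ with $(My)_t=b$ for $2\le t\le T-1$. At the sequence $y=v$ of Lemma 3, the equation for $t=2p+2$ gives $b=0$, and the lemma gives $A=B=0$. The Jacobian thus has rank $m$ at one point, and hence almost everywhere.

Consider two populations with the same trajectory distribution. For almost every $(y_1,y_T)$, weight each by $n_\Gamma\zeta$ and take its image under $(M(1)\eta,A,B)$. By (4), the Laplace transforms of the two images are finite and equal almost everywhere on an open set. By convexity, they are finite and continuous throughout that set. The images therefore coincide.

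By Lemma 1, $(M(1)\eta,A,B)$ determines $(\eta,\theta)$, so we may divide by $\zeta$. For each Borel set $E$ of values of $(\eta,\theta)$, the two populations then give the same value of $\mathbb E[1_E\,n_\Gamma(y_1-\eta)]$ for almost every $y_1$. Integrating over $y_1$ proves the claim. ∎

## 4. Nonidentification With Too Few Waves

### 4.1 Exact Distribution-Preserving Perturbations

Call $G\in\mathcal G$ *diffuse* if it dominates a positive multiple of Lebesgue measure on some ball. Every $G\in\mathcal G$ with a continuous density is diffuse.

Let $L\ne0$ be a differential operator in $(\eta,\theta)$, with rational coefficients, such that $Lf(y\mid\cdot)=0$ for all $y$. Let $L^*$ be its formal adjoint. Choose a smooth function $\varphi$ supported in the ball, away from the poles of the coefficients. Integration by parts gives $\int f(y\mid\cdot)L^*\varphi=0$, and integration over $y$ then gives $\int L^*\varphi=0$. For small $|\epsilon|$, the measure $G_\epsilon=G+\epsilon L^*\varphi\,d\eta\,d\theta$ therefore belongs to $\mathcal G$. For every smooth $\psi(\theta)$,

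$$P_{G_\epsilon}=P_G,\qquad\mathbb E_{G_\epsilon}\psi=\mathbb E_G\psi+\epsilon\int\varphi\,L\psi.\tag{12}$$

We can choose $\varphi$ with $L^*\varphi\ne0$, so any such operator rules out identification.

This mechanism is familiar from the heat equation for location–scale mixtures (see Nguyen & Nguyen, 2026, and the work cited there). To obtain an operator here, we count derivatives, as in Lipshitz (1988).

**Theorem 2 (A Necessary Number of Waves).** *In model (1)–(2), suppose that $T<3(p+1)/2$ or $T\le2p+2-2\sqrt p$. Then every diffuse $G$ shares its trajectory distribution with a continuum of other members of $\mathcal G$.*

*Proof.* Let $r$ be the generic Jacobian rank of $y\mapsto(y_1,y_T,W)$. The polynomials of degree at most $2n$ in these statistics span a space of functions of dimension $O(n^r)$. This is the standard growth rate of the Hilbert function of an $r$-dimensional variety (Cox et al., 2015, Chapter 9).

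By (4), for each parameter derivative of order $|\alpha|\le n$, the ratio $\partial^\alpha f/f$ is such a polynomial, with coefficients rational in $(\eta,\theta)$. There are $\binom{m+n}m$ derivatives. If $r<m$, they are linearly dependent over the rational functions for large $n$, and this dependence is the required operator $L$.

It remains to prove $r<m$. If $T<3(p+1)/2$, then $r\le pT<m$. Otherwise $T\ge p+2$, and $k=2p+2-T$ satisfies $k\ge2\sqrt p$.

Fix a generic trajectory. The $T-1$ vectors $(1,y_t,y_{t-1})\in\mathbb R^{2p+1}$ satisfy $k$ independent linear relations,

$$\ell_t:=c+L_0y_t+L_1y_{t-1}=0\qquad(2\le t\le T),$$

with $c\in\mathbb R^k$ and $L_0,L_1\in\mathbb R^{k\times p}$. Both $L_0$ and $L_1$ have rank $k$, because the first $T-1$ waves and the last $T-1$ waves each span $\mathbb R^p$ affinely.

Hold $c,L_0,L_1,y_1,y_T$ fixed. For a symmetric $k\times k$ matrix $C$, the function $\sum_t\ell_t^\top C\ell_t$ is affine in $W$ and has zero differential at our trajectory. Its coefficient on $W_2$ is $2L_0^\top CL_1$, which is nonzero whenever $C\ne0$. The Jacobian of $W$ in the interior waves thus has a left null space of dimension at least $k(k+1)/2>2p$. Hence

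$$r\le2p+m-k(k+1)/2<m.\qquad∎$$

Theorems 1 and 2 together give

$$\boxed{T^*(2)=5,\qquad2p+2-2\sqrt p<T^*(p)\le2p+2.}$$

### 4.2 An Algebraic Property of Four Waves

Theorem 2 does not say which features of the population are lost. To reach the standardized slopes, we need an operator of a particular form.

Let $p=2$ and $T=4$, and use the seven coordinates $\vartheta=(F,\Gamma)$. The person-level moment generating function is $\chi=\exp(s^\top\eta+q/2)$, where $s=\sum_t\xi_t$ and

$$q=\xi^\top K\xi=\sum_t\xi_t^\top\Gamma\xi_t+2\sum_{h\ge1}\sum_t\xi_{t+h}^\top F^h\Gamma\xi_t.\tag{13}$$

This polynomial is defined for all $\vartheta\in\mathbb R^7$, including inadmissible values. Write $\gamma=\Gamma_{22}$, and let $\partial_1,\dots,\partial_6$ be the derivatives in the other six coordinates.

**Lemma 5.** *There is $\vartheta^0\in\mathbb R^7$ with $\gamma=0$ at which the equations $s=0$ and $\partial_1q=\dots=\partial_6q=0$ have no nonzero solution $\xi\in\mathbb C^8$.*

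*Proof.* The form $q$ is invariant under $(F,\Gamma,\xi_t)\mapsto(PFP^{-1},P\Gamma P^\top,P^{-\top}\xi_t)$. Taking an invertible $P$ with second row $(1,1)$, we may replace the hyperplane $\gamma=0$ by $\Gamma_{11}+2\Gamma_{12}+\Gamma_{22}=0$. On this hyperplane, consider

$$F=\tau e_2e_1^\top,\qquad\Gamma=\operatorname{diag}(1,-1).$$

Write $\xi_t=(u_t,v_t)^\top$ and $[u,v]_h=\sum_tu_tv_{t+h}$. The condition $s=0$ says that $u$ and $v$ each sum to zero. Differentiating (13) in the four entries of $F$ gives the first three equations below. Differentiating in $\Gamma$ along the hyperplane, and using the first equation, gives the last.

$$[u,v]_1=0,\tag{14a}$$

$$[v,v]_1=-[u,u]_1=\tau[u,v]_2,\tag{14b}$$

$$\tau^2[u,v]_3=[v,u]_1+\tau([v,v]_2-[u,u]_2),\tag{14c}$$

$$[u,u]_0=[v,v]_0=[u,v]_0+\tau[v,v]_1.\tag{14d}$$

We show that there is no nonzero solution for large $|\tau|$. Otherwise, normalized solutions converge along a sequence with $|\tau|\to\infty$ to some $(\bar u,\bar v)\ne0$, where the bar denotes the limit. It satisfies

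$$[\bar u,\bar v]_h=0\quad(h=1,2,3),\qquad[\bar u,\bar u]_1=[\bar v,\bar v]_1=0,\qquad[\bar u,\bar u]_0=[\bar v,\bar v]_0.$$

Suppose both vectors are nonzero. Let $i$ be the first index with $\bar u_i\ne0$, and let $j$ be the last index with $\bar v_j\ne0$. If $j>i$, then $[\bar u,\bar v]_{j-i}=\bar u_i\bar v_j\ne0$. Thus $j\le i$, and one vector is supported on two adjacent waves. Its entries there are $c$ and $-c$, so its lag-one product is $-c^2\ne0$, a contradiction.

System (14) is unchanged if we exchange $u$ and $v$, reverse time, and replace $\tau$ by $-\tau$. We may therefore assume $\bar u=0$. Then $[\bar v,\bar v]_0=[\bar v,\bar v]_1=0$, and expanding $(\sum_t\bar v_t)^2=0$ gives $[\bar v,\bar v]_2=-\bar v_1\bar v_4$. The nonzero polynomial $V(z)=\sum_t\bar v_tz^{t-1}$ thus satisfies

$$V(z)V(1/z)=\bar v_1\bar v_4\,z^{-3}(z-1)(z^5-1).$$

It follows that $\bar v_4\ne0$. Rescale the solutions so that $\bar v_4=1$. Then $V$ is a monic cubic whose roots are fifth roots of unity.

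By (14a)–(14c), the quantities $[\tau u,v]_h$ for $h=1,2,3$ tend to $0$, $0$, and $-\bar v_1$. This system is triangular, so $\tau u$ converges to the vector $U$ given by

$$U_1=-\bar v_1,\qquad U_2=-U_1\bar v_3,\qquad U_3=-U_1\bar v_2-U_2\bar v_3,\qquad U_4=-U_1-U_2-U_3.$$

Equations (14b) and (14d) give $[u,u]_0=[u,v]_0-\tau[u,u]_1$. Multiplying by $\tau$ and passing to the limit yields

$$[U,\bar v]_0=[U,U]_1.\tag{15}$$

All entries lie in $\mathbb Z[\omega]$, where $\omega=e^{2\pi\mathrm i/5}$. Apply the ring homomorphism $\mathbb Z[\omega]\to\mathbb Z/5\mathbb Z$ that sends $\omega$ to $1$. It sends $V$ to $(z-1)^3$, hence $\bar v$ to $(-1,3,-3,1)$ and $U$ to $(1,3,6,-10)$. The two sides of (15) become $-20$ and $-39$, which differ modulo $5$. This contradiction proves the lemma. ∎

### 4.3 Sign and Ordering of Standardized Cross-Lagged Slopes

The slope $\beta_{21}$ is singular on $\gamma=0$. The next proof uses the classical principle that a solution of a linear differential equation cannot have such a singularity along a noncharacteristic hypersurface.

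**Theorem 3 (Sign and Ordering Reversal With Four Waves).** *In model (1)–(2), let $p=2$ and $T\le4$. Let $\psi$ be either $\beta_{21}$ or $\beta_{21}-\beta_{12}$. For every diffuse $G$, there are $G_-,G_+\in\mathcal G$ such that*

$$P_{G_-}=P_G=P_{G_+},\qquad\mathbb E_{G_-}\psi<\mathbb E_G\psi<\mathbb E_{G_+}\psi.$$

*Proof.* It suffices to treat $T=4$. Let $\mathcal O$ be the Noetherian ring of rational functions of $\vartheta$ that are regular at $\vartheta^0$. Let $\mathcal D$ be the ring of differential operators in $\partial_{\eta_1},\partial_{\eta_2},\partial_1,\dots,\partial_6$ with coefficients in $\mathcal O$. Adjoining a derivation to a left Noetherian ring gives a left Noetherian ring (McConnell & Robson, 2001, Theorem 1.2.9). Hence $\mathcal D$ is left Noetherian.

By Lemma 5 and the Nullstellensatz, there is a degree $n_0$ such that, at $\vartheta^0$, every form of degree $n_0$ in $\xi$ is a combination of $s_1,s_2,\partial_1q,\dots,\partial_6q$ with homogeneous multipliers. This says that a finite matrix has a maximal minor that is nonzero at $\vartheta^0$. The minor is a unit of $\mathcal O$, so the same statement holds over $\mathcal O$.

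For $H\in\mathcal O[\xi]$, we have

$$s_jH\chi=\partial_{\eta_j}(H\chi),\qquad(\partial_jq)H\chi=2\partial_j(H\chi)-2(\partial_jH)\chi.$$

Induction on degree shows that the $\mathcal D$-module $\mathcal O[\xi]\chi$ is generated by the finitely many elements $\xi^\alpha\chi$ with $|\alpha|<n_0$. It is therefore Noetherian. Its increasing chain of submodules $\sum_{j<n}\mathcal D\,\partial_\gamma^j\chi$ must stabilize, which gives an operator

$$L=\partial_\gamma^n+\sum_{j<n}D_j\partial_\gamma^j,\qquad D_j\in\mathcal D,\qquad L\chi=0.$$

The equation $L\chi/\chi=0$ is a rational identity, so it also holds at admissible parameters. There, uniqueness of Laplace transforms gives $Lf=0$.

Write $\psi=P/\sqrt{\Gamma_{11}\gamma}$, where $P=F_{21}\Gamma_{11}$ or $P=F_{21}\Gamma_{11}-F_{12}\gamma$. The operators $D_j$ do not differentiate in $\gamma$, so

$$L\psi=\frac{c_nF_{21}\Gamma_{11}+\gamma H}{\gamma^n\sqrt{\Gamma_{11}\gamma}},\qquad c_n=\prod_{j=0}^{n-1}\bigl(-\tfrac12-j\bigr)\ne0,\qquad H\in\mathcal O[1/\Gamma_{11}].$$

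Because $\vartheta^0$ lies on $\gamma=0$, the denominator of $H$ does not vanish identically on that hyperplane. The numerator above therefore restricts to $c_nF_{21}\Gamma_{11}$ there, so it is a nonzero rational function. Thus $L\psi\ne0$ on a dense open set of admissible parameters.

In (12), choose a nonzero $\varphi\ge0$ supported where $L\psi$ has constant nonzero sign. The two signs of $\epsilon$ give $G_-$ and $G_+$. ∎

Two choices of a diffuse $G$ show what this means in practice.

1. *Sign reversal.* Take $G$ invariant under changing the sign of the first variable. Then $\mathbb E_G\beta_{21}=0$, so the average standardized slope is negative under $G_-$ and positive under $G_+$.
2. *Ordering reversal.* Take $G$ invariant under exchanging the variables and supported where both cross-lagged slopes are positive. Then $G_-$ and $G_+$ disagree about which direction is stronger on average.

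In each case the two populations have identical four-wave distributions, so no sample size can distinguish them.

## 5. Estimation

Identification yields a consistent estimator by the minimum distance method of Wolfowitz (1957). Fix a compact set $S\subset\Theta$ that contains the true $\theta$-support. Given $N$ persons, put $\hat\mu_t=\bar y_t-\bar y_1$, and let $\hat P_N$ be the empirical distribution of the vectors $y_i-\hat\mu$. Among distributions on $\mathbb R^p\times S$, choose $\hat G_N$ to minimize, to within $1/N$, the bounded Lipschitz distance between $P_{\hat G_N}$ and $\hat P_N$.

**Corollary 1.** *Under the conditions of Theorem 1, and with $S$ as above, $\hat G_N$ converges weakly to $G$ almost surely.*

*Proof.* Almost surely, $\hat P_N\to P_G$. Since $G$ is feasible, $P_{\hat G_N}\to P_G$ as well. The laws of $w_1$ are uniformly tight over $S$, and $\eta=y_1-w_1$, so $(\hat G_N)$ is tight. Every subsequential limit $G'$ satisfies $P_{G'}=P_G$, and Theorem 1 gives $G'=G$. ∎

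For two variables, five waves thus give consistent estimates of the means and variances of all raw and standardized slopes. We make no claim about the rate of convergence.

## 6. Model Comparison at the Population Level

Suppose $\Omega=\operatorname{Cov}(\eta)$ is finite. The observed covariance blocks are $\Sigma_{ts}=\Omega+\mathbb E[F^{t-s}\Gamma]$ for $t\ge s$. Substituting them into Cao's (2026) three-wave formula for a common transition matrix gives

$$F^{\mathrm{RI}}=(\Sigma_{31}-\Sigma_{21})(\Sigma_{21}-\Sigma_{11})^{-1}=\mathbb E[F(I-F)\Gamma]\,\{\mathbb E[(I-F)\Gamma]\}^{-1}.$$

This matrix-weighted average can turn differences in autoregression into apparent cross-lagged effects. It is a multivariate form of the heterogeneity bias described by Pesaran and Smith (1995).

For example, let $C_r$ be the $2\times2$ correlation matrix with off-diagonal entry $r$, where $0<|r|<1$. Give half the population $F=0$ and $\Gamma=C_{-r}$. Give the other half $F=I/2$ and $\Gamma=2C_r$. Nobody has a cross-lagged effect, yet $F^{\mathrm{RI}}=C_r/4$.

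Now set $\Gamma^{\mathrm{RI}}=(I-C_r/4)^{-1}$ and $\Omega^{\mathrm{RI}}=\Omega+\mathbb E\Gamma-\Gamma^{\mathrm{RI}}$. These values are admissible, because $\mathbb E\Gamma-\Gamma^{\mathrm{RI}}$ has eigenvalues $(1-r^2)/\{2(3\mp r)\}>0$ and the implied innovation covariance is $I+C_r/4$. The conventional stationary RI-CLPM thus reproduces every three-wave mean and covariance while reporting cross-lagged slopes of $r/4$.

## 7. Conclusion

Three waves identify the stationary RI-CLPM when everyone shares the same dynamics. When persons have their own stationary Gaussian dynamics, drawn from an arbitrary compactly supported distribution, the bivariate model needs exactly five. Four waves can leave even the sign and ordering of the average standardized cross-lagged slopes undetermined. For many variables, the requirement is asymptotically two waves per variable.

Several questions remain open. We have not determined $T^*(p)$ exactly for $p\ge3$. Theorem 3 concerns standardized slopes and does not settle whether four waves identify the unstandardized mean $\mathbb EF$. Our proofs also rely on Gaussian innovations, time-invariant person-level dynamics, and the absence of measurement error. Finally, identification does not say how many persons a five-wave study needs for useful precision.
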